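\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Top}{\operatorname{Top}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert_\infty}

\title{\bf Near-Tight Bounds for Temporal Fair Division\\ between Two Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible items arrive in a known order, and each must be given permanently
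to one of two groups whose members have their own additive valuations. How
many items must a member be allowed to disregard so that nobody is envious
after any arrival? One item suffices when each group is a single agent. With
$n$ agents in total, the answer is known to be $\Theta(\sqrt n)$ if only the
final allocation is judged. We show that judging every prefix makes the answer
linear in $n$, up to a polylogarithmic factor, for every choice of the two
group sizes.

Our main result is a deterministic polynomial-time algorithm that splits any
sequence of goods, chores, or mixed items into two bundles that all $n$ agents
regard as equal up to $O(n\log^4 n)$ items after every arrival. The bound
depends on neither the number of items nor their values, and it involves no
multiplicative loss. Conversely, if fewer items may be disregarded than the
larger group has members, then envy-freeness at every prefix cannot be
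guaranteed within any finite factor, for goods or for chores. The algorithm
rests on a discrepancy theorem that keeps all prefix sums of a vector sequence
bounded while placing both colors among the top elements of every prefix,
under many rankings at once.
\end{abstract}

\section{Introduction}

Tasks and resources are often assigned to teams. Two crews may share a
schedule of repairs, or two laboratories a sequence of equipment deliveries.
Members of the same team can disagree about which repair is burdensome or
which instrument is useful, and each compares the two teams by her own
standard. She also makes this comparison while the schedule is running, so an
allocation that evens out only at the end may not satisfy her.

With indivisible items, the usual fairness requirement is \emph{envy-freeness
up to $k$ items} (EF$k$): an agent's envy must disappear once at most $k$
items are disregarded \citep{LiptonEtAl2004,Budish2011,AzizEtAl2022}. Its
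temporal version, TEF$k$, asks for this after each arrival. We work in the
informed model of \citet{HeEtAl2019} and \citet{ElkindEtAl2025}, in which the
planner sees the whole sequence beforehand and may never move an assigned
item.

For two individuals, these authors showed that TEF1 can always be achieved.
For three individuals with chores, \citet{Teh2026} and \citet{Chen2026} showed
that TEF1 cannot be guaranteed even up to a multiplicative factor. A third
individual brings both a third bundle and a third opinion. The following
example shows that the third opinion is already enough to cause the failure.

Six chores $c_1,\dots,c_6$ arrive in this order and are divided between a
single agent and a couple. The costs are powers of a large number, with
exponents
\[
 (3,1,2,6,4,5)\quad\text{for the single agent},\qquad
 (5,1,2,6,3,4)\ \text{ and }\ (1,3,4,2,5,6)\quad\text{for the couple}.
\]
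EF1 fails by a large factor whenever an agent's side holds the two chores that
she finds most costly so far. The couple therefore cannot take both of
$c_1,c_4$, both of $c_2,c_3$, or both of $c_5,c_6$. Hence the single agent
takes $c_1$ and one of $c_2,c_3$, or she takes $c_4$ and one of $c_5,c_6$.
When the second of these two chores arrives, she holds her two most costly
chores.

Since no multiplicative factor repairs this example, we ask how large $k$ must
be. When only the final allocation matters, \citet{ManurangsiSuksompong2022}
proved that $k=\Theta(\sqrt n)$ is necessary and sufficient for dividing goods
between two groups with $n$ agents in total. For prefixes, vector balancing
keeps the difference between the bundles within $O(n)$ times the value of the
largest item \citep{BaranyGrinberg1981}, but this does not bound $k$. The
excess may consist of arbitrarily many tiny items, and then disregarding a few
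of them achieves almost nothing.

In this paper, we determine the required $k$ for two groups up to a
polylogarithmic factor.

\subsection{Our Results}

Let the groups have sizes $1\le n_1\le n_2$, and let $n=n_1+n_2$. All our
results concern two bundles and additive valuations.

\paragraph{Linearly many items are necessary.}
Section~\ref{sec:lower} shows that TEF$k$ cannot be guaranteed within any
finite factor when $k<n_2$, for goods or for chores. As $n_2\ge n/2$, the
temporal requirement raises $k$ from order $\sqrt n$ to at least order $n$.
The threshold $n_2$ is exact for multiplicative guarantees, since a theorem of
\citet{Chen2026} yields a bounded factor at $k=n_2$.

\paragraph{Nearly linearly many items suffice, with no multiplicative loss.}
Section~\ref{sec:upper} contains our main result. For goods, chores, or any
mixture of them, a TEF$k$ allocation with $k=O(n\log^4n)$ exists and can be
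computed in deterministic polynomial time. The allocation is a
\emph{consensus halving}: at every prefix, each agent would accept either
bundle up to $k$ items. A single allocation therefore works for every way of
dividing the agents into two groups.

\paragraph{A coloring theorem for sequences of arbitrary length.}
The main tool is Theorem~\ref{thm:coloring}. Given a sequence of vectors in
$[-1,1]^d$ and $p$ rankings of its elements, it finds a signing whose prefix
sums are $O((p+d)\log(p+d))$ in every coordinate. Moreover, both signs occur
among the top $O((p+d)\log^2(p+d))$ elements of every sufficiently long
prefix, under every ranking.

Table~\ref{tab:summary} lists the bounds. Sections~\ref{sec:lower}
and~\ref{sec:upper} state the results and describe the arguments, and the
appendices complete the proofs.

\begin{table}[t]
\caption{Guarantees at every prefix for two groups of sizes $n_1\le n_2$ with
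additive valuations, where $n=n_1+n_2$.}
\label{tab:summary}
\centering
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}Xccl@{}}
\toprule
Result & Items & $k$ & Ref.\\
\midrule
For each $\alpha\ge1$, an $\alpha$-TEF$k$ allocation may fail to exist
& goods or chores & $\le n_2-1$ & Thm.~\ref{thm:lower}\\
A temporal consensus halving up to $k$ items may fail to exist
& goods or chores & $\le n-2$ & Thm.~\ref{thm:lower}\\
An $\alpha$-TEF$k$ allocation with $\alpha=n_2(n-1)$ exists
& goods or chores & $n_2$ & Prop.~\ref{prop:threshold}\\
A temporal consensus halving up to $k$ items, hence a TEF$k$ allocation, can be
found in polynomial time
& any mixture & $O(n\log^4n)$ & Thm.~\ref{thm:main}\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Work}

\paragraph{Temporal fair division.}
Our starting point is the impossibility theorem of \citet{Teh2026}, whose
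geometric costs turn envy comparisons into comparisons of ranks. We use the
same device in Section~\ref{sec:lower}. \citet{Chen2026} obtained temporal
proportionality up to one item for goods and for chores, and TEF1 up to a
factor $n-1$ for goods. His algorithm for goods sweeps backward in time and
keeps one representative item for each agent. Our backward pass shares this
idea, but it must also keep the bundles balanced. \citet{ChoiLiTeh2026}
obtained TEF$k$ for mixed items with $k$ depending on the number of item
types, and \citet{CooksonEtAl2025} combined fairness within and across days.
In all these papers, every bundle belongs to a single agent.

\paragraph{Fairness for groups.}
\citet{KyropoulouEtAl2020} studied EF1 for groups in the static setting.
\citet{ManurangsiSuksompong2022} connected EF$k$ and consensus division to
discrepancy, treating each agent's large and small items separately.
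\citet{CaragiannisEtAl2025} and \citet{ManurangsiMeka2025} improved the lower
bounds for many groups. We also separate large items from small ones. In our
setting, an item can be large when it arrives and small later, and this change
happens at a different time for each agent.

\paragraph{Discrepancy and geometric hypergraphs.}
The top elements of a prefix are the points of a quadrant in the plane whose
axes are time and rank. \citet{ChekanUeckerdt2021} studied colorings for
unions of quadrants and strips on a single planar point set. Our lower bound
uses the tree hypergraph of \citet{PachTardosToth2007}, whose root-to-leaf
paths Chekan and Ueckerdt realized by quadrants. Our upper bound uses the
prefix balancing of \citet{BaranyGrinberg1981} and the pigeonhole method for
partial colorings \citep{Beck1981,Spencer1985}. It also passes to a subfamily
in which no pattern is too likely, a step familiar from communication
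complexity and sunflower bounds \citep{GoosEtAl2016,AlweissEtAl2021}. For short
sequences we use a potential-guided walk in the style of
\citet{LevyEtAl2017} and \citet{BansalEtAl2022}.

\section{Model and Preliminaries}
\label{sec:model}

Write $[m]=\{1,\dots,m\}$. Logarithms have base $2$. The agents $[n]$ form two
nonempty groups $N_1,N_2$ of sizes $n_1\le n_2$. The items are $1,\dots,m$,
and item $t$ arrives in round $t$. Agent $i$ has an additive valuation $v_i$
whose item values may have either sign. In a \emph{goods instance} all values
are nonnegative, and in a \emph{chores instance} all are nonpositive. For
statements about running time, values are rationals encoded in binary.

An allocation is a map $\chi:[m]\to\{+1,-1\}$. After round $t$, the two groups
hold $A_1^t=\{c\le t:\chi(c)=+1\}$ and $A_2^t=\{c\le t:\chi(c)=-1\}$. Agent $i$
\emph{accepts $X$ over $Y$ up to $k$ items} if
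$v_i(X\setminus R)\ge v_i(Y\setminus R)$ for some set $R$ of at most $k$ items.

\begin{definition}[TEF$k$ and temporal consensus halving]
An allocation is \emph{TEF$k$} if, for all $t\in[m]$ and $g\in\{1,2\}$, every
agent in $N_g$ accepts $A_g^t$ over $A_{3-g}^t$ up to $k$ items. It is a
\emph{temporal consensus halving up to $k$ items} if, for all $t$ and $g$,
every agent in $[n]$ does so.
\end{definition}

\begin{definition}[$\alpha$-TEF$k$]
Let $\alpha\ge1$ and $w_i(c)=|v_i(c)|$. An allocation of a chores instance is
\emph{$\alpha$-TEF$k$} if, for all $t$, $g$, and $i\in N_g$, some set $R$ of at
most $k$ items satisfies $w_i(A_g^t\setminus R)\le\alpha\,w_i(A_{3-g}^t)$. For
a goods instance, the inequality is
$w_i(A_{3-g}^t\setminus R)\le\alpha\,w_i(A_g^t)$.
\end{definition}

For goods and for chores, $1$-TEF$k$ coincides with TEF$k$.

A \emph{ranking} is a strict linear order on the items. Given rankings
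$\succ_1,\dots,\succ_p$ and $L\le t$, the \emph{window} $\Top_i(t,L)$ consists
of the $L$ highest elements of $[t]$ under $\succ_i$. Deleting later items
cannot push an item out of a window, so
\begin{equation}\label{eq:monotone}
 \Top_i(t',L)\cap[t]\subseteq\Top_i(t,L)\qquad\text{whenever }L\le t\le t'.
\end{equation}

We recall the proof of the following classical lemma because we adapt it in
Appendix~\ref{app:time}.

\begin{lemma}[\citealp{BaranyGrinberg1981}]\label{lem:bg}
Given $x_1,\dots,x_m\in[-1,1]^d$, there are signs $\sigma(c)\in\{\pm1\}$ with
$\norm{\sum_{c\le t}\sigma(c)x_c}\le2d$ for all $t$. For rational vectors, they
can be found in polynomial time.
\end{lemma}

\begin{proof}
Start with $z=0\in[-1,1]^m$, and call $c$ fractional if $|z_c|<1$. While more
than $d$ coordinates are fractional, move the first $d+1$ of them along a
linear dependence of their vectors until one reaches $\pm1$. Then round the
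remaining coordinates arbitrarily. Fix $t$, and consider the first moment at
which at most $d$ coordinates in $[t]$ are fractional. Only coordinates in
$[t]$ have moved so far, so $\sum_{c\le t}z_cx_c=0$. Afterwards at most $d$ of
them change, each by at most $2$.
\end{proof}

\section{Linearly Many Items Are Necessary}
\label{sec:lower}

The six-chore example rules out $k=1$ when one group has two members. Each
further member of that group rules out one more value of $k$.

\begin{theorem}\label{thm:lower}
For all group sizes $1\le n_1\le n_2$ and every $\alpha\ge1$, there are a
chores instance and a goods instance that admit no $\alpha$-TEF$k$ allocation
with $k<n_2$. In both instances, all values are nonzero and all agents have
the same multiset of values. In particular, for $n\ge2$ agents, a temporal
consensus halving up to $n-2$ items need not exist.
\end{theorem}

The items are the non-root nodes of a tree with depth $n_2$ and branching
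$n_2$, and they arrive in depth-first order. Consider chores. Each member of
the larger group is responsible for one depth: her costs prevent her group
from taking all children of a node at that depth. The smaller group must then
take a child of every internal node, and hence an entire path. Its members'
costs make this path their most costly chores at the moment its leaf arrives.
Appendix~\ref{app:lower} gives the rankings and the calculation.

One more item changes the answer. For $n\ge2$ nonnegative additive functions
$w_1,\dots,w_n$, \citet[Theorem~3.4]{Chen2026} constructs a partition
$(B_1,\dots,B_n)$ of the items with the following property. For all $t$ and
$i\ne j$, deleting at most one item from $B_j\cap[t]$ leaves $w_i$-weight at
most $(n-1)\,w_i(B_i\cap[t])$. This has an immediate consequence for groups.

\begin{proposition}\label{prop:threshold}
Every goods instance and every chores instance with two groups admits an
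$\alpha$-TEF$k$ allocation with $k=n_2$ and $\alpha=n_2(n-1)$.
\end{proposition}

\begin{proof}
Apply Chen's theorem with $w_i(c)=|v_i(c)|$, and let
$U_g=\bigcup_{j\in N_g}B_j$. For $i\in N_g$, deleting at most $n_2$ items from
$U_{3-g}\cap[t]$ leaves weight at most $n_2(n-1)\,w_i(U_g\cap[t])$. Give group
$g$ the set $U_g$ in a goods instance and the set $U_{3-g}$ in a chores
instance.
\end{proof}

Thus, for goods or for chores, a factor depending only on $n$ can be
guaranteed if and only if $k\ge n_2$. The factor in
Proposition~\ref{prop:threshold} still allows one group to carry many times
the other's burden indefinitely. We next remove the factor altogether.

\section{Nearly Linearly Many Items Suffice}
\label{sec:upper}

\begin{theorem}\label{thm:main}
There is a function $k(n)=O(n\log^4n)$ such that every instance with $n\ge2$
agents and additive valuations, with item values of arbitrary signs, admits a
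temporal consensus halving up to $k(n)$ items. Such an allocation is
TEF$k(n)$ for every division of the agents into two groups, and it can be
computed deterministically in time polynomial in the input length.
\end{theorem}

By Theorem~\ref{thm:lower}, this bound is optimal up to a factor $O(\log^4n)$
for every pair of group sizes. The running time is polynomial even when $n$ is
part of the input. We have not optimized the constants, which are large.

Since $k(n)$ does not depend on $m$, K\H{o}nig's lemma extends the existence
statement to infinite sequences. Also, the two bundles can be handed to the
groups by a fair coin. Every prefix is then exactly envy-free in expectation,
and both outcomes are TEF$k(n)$.

\subsection{From Fairness to a Coloring Problem}

We derive Theorem~\ref{thm:main} from the following result.

\begin{theorem}\label{thm:coloring}
For positive integers $p$ and $d$, let
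\begin{equation}\label{eq:parameters}
 Q=p+d,\qquad s=512\lceil\log Q\rceil,\qquad r=Qs,\qquad L=5rs.
\end{equation}
For all vectors $x_1,\dots,x_m\in[-1,1]^d$ and rankings
$\succ_1,\dots,\succ_p$ of $[m]$, there is a map $\chi:[m]\to\{\pm1\}$ such that
\begin{enumerate}
\item[(i)] $\norm{\sum_{c\le t}\chi(c)x_c}\le r$ for all $t\in[m]$, and
\item[(ii)] $\chi$ takes both values on $\Top_i(t,L)$ for all $i\in[p]$ and
$L\le t\le m$.
\end{enumerate}
For rational vectors, $\chi$ can be computed deterministically in polynomial
time.
\end{theorem}

To see how the two properties work together, consider chores, and sort an
agent's chores into classes of roughly equal cost. At any time, only
$O(\log n)$ classes near the bottom of her window need coordinates of their
own, and property~(i) balances these classes. An imbalance within one of them
is repaired by disregarding chores from the same class. The classes above them
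contain few chores. The classes below them may be arbitrarily numerous, so we
cannot afford to disregard chores from each. However, their imbalances form a
geometric series. Property~(ii) places a chore from her window in the other
bundle, and this one chore outweighs the whole series.
Appendix~\ref{app:reduction} gives the reduction.

\subsection{Balancing While Coloring Every Window}

Each property alone is easy to obtain. Lemma~\ref{lem:bg} gives~(i), and a
backward sweep that reserves two items in each window gives~(ii). They
conflict because the reserved items can push the prefix sums in one direction
for an unbounded time. One could hope to reserve disjoint pairs of oppositely
colored items, leaving the orientation of each pair to Lemma~\ref{lem:bg}. But
even for one ranking, there need not be disjoint pairs such that every window
contains one of them \citep[Corollary~6]{ChekanUeckerdt2021}.

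We instead sweep backward and build \emph{clusters}. The relative signs within
a cluster are fixed, its overall sign is still free, and its signed vector sum
is bounded. When a window is not yet certain to contain both colors, we merge
several clusters whose earliest items lie in that window. A pigeonhole
argument chooses the merge so that the new sum is again bounded and the two
earliest items have opposite signs. These two items serve the window until the
sweep has passed all but one of the items joined by the merge. Each ranking
therefore has at most one merge in progress. At the end, Lemma~\ref{lem:bg}
chooses the overall signs of the clusters.

A merge can involve about $d$ items, up to logarithmic factors. So $p$ merges
in progress could occupy about $pd$ places in a window, which would give a
bound quadratic in $n$. To avoid this, we choose each merge so that every
window, under every ranking, either contains only $O(\log Q)$ of its items or
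receives both colors from it. A window that still needs a merge has then lost
only $O(p\log Q)$ places.

Unfinished clusters cause a second quadratic loss, this time in the prefix
sums. We remove it by a preliminary forward pass, which groups the items into
\emph{packets} with very small signed sums. The backward pass is then applied
to the packets. Appendices~\ref{app:partial}--\ref{app:forward} contain these
arguments.

\subsection{Polynomial Running Time}

Only the pigeonhole step is not efficient as it stands. Exhaustive search
performs it by examining $3^r$ candidates, which is polynomial when
$m\ge2^r$. When $m<2^r$, the windows are long compared with the logarithm of
their number. In that case, a potential function can steer the proof of
Lemma~\ref{lem:bg} away from monochromatic windows.
Appendix~\ref{app:time} treats both cases.

\section{Conclusion}

For two groups with additive valuations, envy-freeness at every prefix can be
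maintained up to a number of items that is nearly linear in the number of
agents, however long the sequence is. No sublinear number suffices, even with
an arbitrary multiplicative relaxation. The temporal requirement thus squares
the static answer, up to logarithmic factors.

We leave open whether $O(n)$ items suffice without multiplicative loss, or even
$n_2$ items. Our near-linear bound is also specific to two bundles. With two
colors, a finished merge leaves one item behind, and its sign is free. With
more colors, it leaves several items whose colors are tied. Does a near-linear
bound hold for every fixed number of groups? Finally, our lower bound needs
agents who share a bundle. It does not decide whether some absolute constant
$k$ guarantees TEF$k$ when every agent has a bundle of her own.

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
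Let $b=n_2$. The items are the nonempty strings of length at most $b$ over the
alphabet $[b]$. They arrive in lexicographic order, with each string preceding
its extensions.

\paragraph{The rankings.}
Every agent in $N_1$ ranks $u$ above $u'$ if $u$ is a proper prefix of $u'$, or
if $u$ has the larger symbol at the first position where the strings differ.
Suppose a string $u$ of length $b$ has just arrived. An earlier string $u'$
that is not a prefix of $u$ has the smaller symbol at the first position where
it differs from $u$. Hence it ranks below every nonempty prefix of $u$. The
top $b$ items at this time are therefore the nonempty prefixes of $u$.

For $j\in[b]$, the $j$th agent in $N_2$ ranks the strings of length $j$ above
all others, with later ones higher. She ranks the other strings arbitrarily.
For a string $u$ of length $j-1$, her top $b$ items when $ub$ arrives are
$u1,\dots,ub$.

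\paragraph{The values.}
Fix an integer $H\ge\alpha+1$. Each agent gives weight $H^a$ to her $a$th
lowest item. Her values are these weights in the goods instance and their
negatives in the chores instance. Note that
$\sum_{a'<a}H^{a'}<H^a/\alpha$. Suppose that at some time one bundle contains
an agent's top $b$ items. After any $b-1$ items are deleted, this bundle still
weighs more than $\alpha$ times the other one.

\paragraph{No allocation is fair.}
Take an $\alpha$-TEF$k$ allocation of the chores instance with $k<b$. For
every string $u$ of length less than $b$, including the empty string, group
$2$ cannot hold all of $u1,\dots,ub$. So group $1$ holds one of them. Extending
the empty string $b$ times in this way gives a string of length $b$ all of
whose nonempty prefixes belong to group $1$. When it arrives, the condition
fails for the agents in $N_1$.

In the goods instance, the same argument shows that group $2$ holds one of
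$u1,\dots,ub$ for every such $u$. It therefore holds all nonempty prefixes of
some string of length $b$, and the condition again fails for $N_1$.

Finally, a temporal consensus halving up to $k$ items is TEF$k$ for the group
sizes $(1,n-1)$, which gives the last claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:reduction}

We deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:coloring}. Let $p=2n$,
and let $w_1,\dots,w_p$ be the positive and negative parts of the valuations.
These are the additive functions with item values $v_i^+(c)=\max\{v_i(c),0\}$
and $v_i^-(c)=\max\{-v_i(c),0\}$.

Let $h$ be the least positive integer with $2^h\ge8L$, where $r$ and $L$ are
given by \eqref{eq:parameters} for $d=p(h+1)$. Since $L=O(ph\log^2(ph))$, we
have
\begin{equation}\label{eq:sizes}
 h=O(\log n),\qquad L=O(n\log^3n).
\end{equation}
Ranking $\succ_i$ orders the items by $w_i$, with heavier items higher and ties
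broken in a fixed way. Each $w_i$ is assigned $h+1$ of the $d$ coordinates,
indexed by the residues modulo $h+1$.

\subsection{The Vectors}

Fix $w\in\{w_1,\dots,w_p\}$. Items of weight zero have entry zero in all
coordinates of $w$, and we ignore them below. The \emph{level} of any other
item is $\lev(c)=\lceil\log w(c)\rceil$. Let $\lambda(t)$ be the level of the
$L$th heaviest item of $[t]$, or $-\infty$ if fewer than $L$ items of $[t]$
have positive weight. The function $\lambda$ is nondecreasing. Define the
\emph{class} of $c$ by
\[
 \cl(c)=\max\{\lev(c),\ \lambda(c)-h\},
\]
so that $w(c)\le2^{\cl(c)}$. Let $C_j$ be the set of items of class $j$.

Call $c$ \emph{early} if $\lev(c)>\lambda(c)$. An early item has entry zero in
all coordinates of $w$. Any other item $c$ satisfies
$\lambda(c)-h\le\cl(c)\le\lambda(c)$. We give it the entry $w(c)/2^{\cl(c)}$
in coordinate $\cl(c)\bmod(h+1)$ and zero in the other coordinates of $w$.

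Doing this for all $p$ functions defines $x_1,\dots,x_m\in[0,1]^d$ in
polynomial time. Let $\chi$ be given by Theorem~\ref{thm:coloring}.

\begin{lemma}\label{lem:class}
For every integer $j$ and every $t$,
$\bigl|\sum_{c\in C_j\cap[t]}\chi(c)w(c)\bigr|\le(2L-1)2^j$.
\end{lemma}

\begin{proof}
The set $I=\{c\le t:j\le\lambda(c)\le j+h\}$ is an interval, and it contains
all items of $C_j\cap[t]$ that are not early. Conversely, suppose $c\in I$ has
a nonzero entry in coordinate $j\bmod(h+1)$. Then $\cl(c)$ and $j$ are
congruent modulo $h+1$ and both lie in $[\lambda(c)-h,\lambda(c)]$, so
$\cl(c)=j$. A sum over $I$ is a difference of two prefix sums. By
property~(i), the items that are not early therefore contribute at most
$2r\cdot2^j\le L\,2^j$ in absolute value.

Early items of class $j$ have level $j$. If $c$ is the last of them, then
$\lambda(c)<j$, so fewer than $L$ items of $[c]$ have level at least $j$. Hence
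early items contribute at most $(L-1)2^j$.
\end{proof}

\subsection{The Disregarded Items}

\begin{lemma}\label{lem:remove}
Let $(X,Y)$ be $(A_1^t,A_2^t)$ or $(A_2^t,A_1^t)$. There is a set
$R\subseteq X$ of at most $(4h+1)L$ items, all of positive weight, with
$w(X\setminus R)\le w(Y)$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(t)$. If $\lambda=-\infty$, let $R$ contain all items of
$X$ with positive weight. Otherwise, property~(ii) gives an item $g\in Y$ of
level at least $\lambda$, so $w(g)>2^{\lambda-1}$. Put $Y'=Y\setminus\{g\}$.
Lemma~\ref{lem:class} and $w(g)\le2^{\cl(g)}$ imply
\begin{equation}\label{eq:class-gap}
 w(X\cap C_j)-w(Y'\cap C_j)\le2L\cdot2^j\qquad\text{for all }j.
\end{equation}
An item $c\le t$ of class $j>\lambda-h$ has level $j$, because
$\lambda(c)-h\le\lambda-h$. In particular, its weight exceeds $2^{j-1}$.

Fewer than $L$ items of $[t]$ have class greater than $\lambda$. Put those that
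lie in $X$ into $R$. For each of the $h$ classes $j$ with
$\lambda-h<j\le\lambda$, put $4L$ items of $X\cap C_j$ into $R$, or all of them
if there are fewer. Then $|R|\le(4h+1)L$, and \eqref{eq:class-gap} gives
$w((X\setminus R)\cap C_j)\le w(Y'\cap C_j)$ for every $j>\lambda-h$. Summing
\eqref{eq:class-gap} over the remaining classes yields
\[
 w(X\setminus R)-w(Y')\le\sum_{j\le\lambda-h}2L\cdot2^j
 =4L\cdot2^{\lambda-h}\le2^{\lambda-1}<w(g).\qedhere
\]
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Fix an agent $i$, a round $t$, and an ordering $(X,Y)$ of the two bundles. By
Lemma~\ref{lem:remove}, there is a set $R^+\subseteq Y$ of items that she
values positively with $v_i^+(Y\setminus R^+)\le v_i^+(X)$. Likewise, there is
a set $R^-\subseteq X$ of items that she values negatively with
$v_i^-(X\setminus R^-)\le v_i^-(Y)$. For $R=R^+\cup R^-$,
\[
 v_i(X\setminus R)=v_i^+(X)-v_i^-(X\setminus R^-)
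 \ge v_i^+(Y\setminus R^+)-v_i^-(Y)=v_i(Y\setminus R).
\]
By \eqref{eq:sizes}, $|R|\le2(4h+1)L=O(n\log^4n)$. The running time follows
from Theorem~\ref{thm:coloring}.
\end{proof}

\section{Proof of Theorem~\ref{thm:coloring}}
\label{app:coloring}

We use the parameters in \eqref{eq:parameters}, together with
$\ell=\lceil\log Q\rceil\ge1$ and $\varepsilon=1/(16Qr)$. Since $Q\le2^\ell$
and $\ell\le2^\ell$,
\begin{equation}\label{eq:count}
 2r/\varepsilon=32Qr^2=2^{23}Q^3\ell^2\le2^{28\ell}.
\end{equation}

An \emph{$i$-quadrant} is a set of the form $\{c:c\le t,\ c\succeq_i c'\}$.
Every window of $\succ_i$ is an $i$-quadrant. For a set $U$, a nonempty
intersection of $U$ with an $i$-quadrant is determined by its latest element
and its lowest element. Hence there are at most $|U|^2$ such intersections for
each $i$.

\subsection{A Partial Coloring That Passes Many Tests}
\label{app:partial}

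\begin{lemma}\label{lem:partial}
Let $y_1,\dots,y_r\in[-2,2]^d$, and let $\mathcal T\subseteq\{-1,0,1\}^r$ be a
family of at most $4pr^2$ \emph{tests}. There is a nonzero
$e\in\{-1,0,1\}^r$ such that $\norm{\sum_je_jy_j}\le\varepsilon$ and, for every
$\tau\in\mathcal T$, the following holds: if at least $s$ of the products
$\tau_je_j$ are nonzero, then these products include both $+1$ and $-1$.
\end{lemma}

\begin{proof}
As $a$ ranges over $\{0,1\}^r$, each coordinate of $\sum_ja_jy_j$ stays in an
interval of length $2r$. By \eqref{eq:count}, all these sums are covered by at
most $2^{28\ell d}<2^{r/10}$ cubes of side $\varepsilon$. So there is a family
$\mathcal F\subseteq\{0,1\}^r$ with $|\mathcal F|>2^{0.9r}$ whose sums lie in
one cube.

Choose an inclusion-minimal set $J\subseteq[r]$ for which some subfamily
$\mathcal F'\subseteq\mathcal F$ has more than $2^{0.9|J|}$ members, all
agreeing outside $J$. Such a set exists because $[r]$ qualifies. Fix
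$\mathcal F'$, and note that $|\mathcal F'|\ge2$. For nonempty $S\subseteq J$,
the members of $\mathcal F'$ with a given pattern on $S$ agree outside
$J\setminus S$. By minimality, there are at most $2^{0.9(|J|-|S|)}$ of them.
Hence a uniformly random member of $\mathcal F'$ has any given pattern on $S$
with probability at most $2^{-0.9|S|}$.

Draw $a,a'$ independently and uniformly from $\mathcal F'$, and set $e=a-a'$.
The norm bound always holds, and $e=0$ with probability at most $1/2$.

Fix $\tau\in\mathcal T$, and let $S=\{j\in J:\tau_j\ne0\}$. If $|S|<s$, fewer
than $s$ products are nonzero, since $e$ vanishes outside $J$. Suppose
$|S|\ge s$. Exactly $3^{|S|}$ pairs of patterns on $S$ satisfy $\tau_je_j\ge0$
for all $j\in S$. So this event has probability at most
\[
 (3\cdot2^{-1.8})^{|S|}\le(7/8)^s\le2^{-s/6}\le2^{-85\ell}.
\]
The same bound holds for the event that $\tau_je_j\le0$ for all $j\in S$. By
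\eqref{eq:count}, the probability that some test fails is at most
$8pr^2\cdot2^{-85\ell}<1/2$. Hence some outcome is nonzero and passes every
test.
\end{proof}

\subsection{The Backward Pass}
\label{app:backward}

The next lemma has short windows but a weaker bound on prefix sums. It allows
each ranking to read the signs through its own orientation $\omega_i$, which
we need when the elements are packets.

\begin{lemma}\label{lem:backward}
Let $z_1,\dots,z_M\in[-1,1]^d$, let $\succ_1,\dots,\succ_p$ be rankings of
$[M]$, and let $\omega_1,\dots,\omega_p:[M]\to\{\pm1\}$. There is a map
$\sigma:[M]\to\{\pm1\}$ such that
\begin{enumerate}
\item[(a)] $\norm{\sum_{c\le t}\sigma(c)z_c}\le16Qr$ for all $t\in[M]$, and
\item[(b)] the product $\omega_i\sigma$ takes both values on $\Top_i(t,4r)$ for
all $i\in[p]$ and $4r\le t\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W_i(t)=\Top_i(t,4r)$. We maintain a partition of $[M]$ into
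\emph{clusters}, initially singletons. The smallest element of a cluster is
its \emph{root}. The relative values of $\sigma$ within a cluster are fixed,
while the sign of its root is not. For a root $c$, let $Z(c)$ be the signed sum
of the vectors in its cluster when $\sigma(c)=+1$. We maintain the invariant
\begin{equation}\label{eq:cluster}
 \norm{Z(c)}\le1\qquad\text{for every root }c.
\end{equation}

A \emph{merge} is a set $B$ of at least two current roots together with a map
$\beta:B\to\{\pm1\}$. It unites their clusters and requires the restriction of
$\sigma$ to $B$ to be $\beta$ or $-\beta$. The roots belong to distinct
clusters, so this is consistent with all earlier requirements.

\paragraph{Constructing a merge.}
Suppose $W_i(t)$ contains $2r$ roots $c_1<\dots<c_{2r}$, and let $U$ be the set
of these roots. We construct a merge $(B,\beta)$ with $B\subseteq U$ that
preserves \eqref{eq:cluster} and has two further properties:
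\begin{enumerate}
\item[(M1)] $\omega_i\beta$ takes different values on the two smallest elements
of $B$;
\item[(M2)] for every $i'\in[p]$ and every $i'$-quadrant $T$ with
$|T\cap B|\ge2s$, the product $\omega_{i'}\beta$ takes both values on
$T\cap B$.
\end{enumerate}
For $j\in[r]$, call $\{c_{2j-1},c_{2j}\}$ the $j$th pair, and set
\[
 \gamma(c_{2j-1})=\omega_i(c_{2j-1}),\quad
 \gamma(c_{2j})=-\omega_i(c_{2j}),\quad
 y_j=\gamma(c_{2j-1})Z(c_{2j-1})+\gamma(c_{2j})Z(c_{2j}).
\]
By \eqref{eq:cluster}, $y_j\in[-2,2]^d$. For each $i'$ and each nonempty
intersection $T\cap U$ with an $i'$-quadrant, define a test $\tau$ as follows.
If the $j$th pair meets $T$, choose an element $c\in T$ of that pair and put
$\tau_j=\omega_{i'}(c)\gamma(c)$. Otherwise put $\tau_j=0$. There are at most
$4pr^2$ tests, so Lemma~\ref{lem:partial} provides a vector $e$.

Let $B$ be the union of the pairs with $e_j\ne0$, and let
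$\beta(c)=e_j\gamma(c)$ on the $j$th pair. The new cluster has sum
$\pm\sum_je_jy_j$, so \eqref{eq:cluster} is preserved. The two smallest
elements of $B$ form a pair, on which $\omega_i\beta$ equals $e_j$ and $-e_j$.
This gives (M1). If $|T\cap B|\ge2s$, then $T$ meets at least $s$ of the
selected pairs. The products $\tau_je_j$ then include both signs, and each
nonzero product is a value of $\omega_{i'}\beta$ on $T\cap B$. This gives (M2).

\paragraph{The sweep.}
Process the times $t=M,M-1,\dots,4r$, and at each time process the rankings
$i=1,\dots,p$. Say that $i$ is \emph{served at $t$} if, for some merge
$(B,\beta)$ made so far, $\omega_i\beta$ takes both values on $B\cap W_i(t)$.
If $i$ is not served, construct a merge from $2r$ roots in $W_i(t)$, and call
$i$ its \emph{owner}. By (M1), $i$ is then served at $t$. Thus (b) holds for
every final choice of the root signs, provided that the $2r$ roots are always
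available.

\paragraph{There are enough roots.}
Call a merge \emph{open at $t$} if its second smallest element is at most $t$.
A merge that is not open at $t$ is not open at any smaller time. If $i$ owns a
merge that is open at $t$, then its two smallest elements lie in $W_i(t)$ by
\eqref{eq:monotone}, so $i$ is served by (M1). Hence $i$ makes a new merge only
when it owns no open one. It follows that at most $p$ merges are open at any
moment of the sweep.

Suppose $i$ is not served at $t$. An element $c\in W_i(t)$ that is not a root
belongs to some merge in which it is not the smallest element. Since $c\le t$,
that merge is open. By (M2), every merge has fewer than $2s$ elements in
$W_i(t)$, as otherwise $i$ would be served. Therefore $W_i(t)$ contains at
least $4r-2ps\ge2r$ roots.

\paragraph{Choosing the signs.}
After the sweep, list the clusters in decreasing order of their roots. Apply
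Lemma~\ref{lem:bg} to their sums to choose the root signs. This defines
$\sigma$. We bound the suffix sum $\sum_{c>t}\sigma(c)z_c$ for $0\le t\le M$.

Consider the partition just after time $t$ was processed, or the final
partition if $t<4r$. All subsequent merges involve only roots smaller than $t$.
So the clusters of this partition with root greater than $t$ are exactly the
final clusters with root greater than $t$. They form an initial segment of our
list, and together they contribute a vector of norm at most $2d$.

Every other element greater than $t$ lies in a cluster $K$ of this partition
that has at least two elements and meets $[t]$. By \eqref{eq:cluster}, the
contribution of $K\setminus[t]$ has norm at most
$1+|K\cap[t]|\le2|K\cap[t]|$. We claim that the sets $K\cap[t]$ have at most
$4pr$ elements in total. This is immediate if $t<4r$. Otherwise, every element
of such a cluster took part in a merge at some time $t'\ge t$, and so lay in a
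window $W_i(t')$. If the element is at most $t$, it lies in $W_i(t)$ by
\eqref{eq:monotone}. There are $p$ such windows, which proves the claim.

Every suffix sum thus has norm at most $2d+8pr\le8Qr$. A prefix sum is a
difference of two suffix sums, which gives (a).
\end{proof}

\subsection{The Forward Pass}
\label{app:forward}

\begin{proof}[Proof of the existence statement in Theorem~\ref{thm:coloring}]
Add the items to an initially empty \emph{pool} in arrival order. Whenever the
pool reaches $r$ items, apply Lemma~\ref{lem:partial} to their vectors. The
tests are the indicator vectors of the nonempty intersections of the pool with
$i$-quadrants, over all $i\in[p]$, and there are at most $pr^2$ of them. Remove
the support of the resulting vector $e$ from the pool and call it a
\emph{packet}. Each item $c$ of the packet keeps its sign $e_c$.

Let $P_1,\dots,P_M$ be the packets in order of creation. For each packet $P_u$,
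the vector $z_u=\varepsilon^{-1}\sum_{c\in P_u}e_cx_c$ lies in $[-1,1]^d$.
Moreover, any quadrant containing at least $s$ items of $P_u$ contains items of
$P_u$ with both signs $e_c$.

Call the highest item of $P_u$ under $\succ_i$ its \emph{$i$-leader}. For each
$i$, rank the packets by their $i$-leaders, and let $\omega_i(u)$ be the sign
$e_c$ of the $i$-leader $c$ of $P_u$. Apply Lemma~\ref{lem:backward} to these
data to obtain $\sigma$. Put $\chi(c)=\sigma(u)e_c$ for $c\in P_u$, and put
$\chi(c)=+1$ for items that never leave the pool.

Fix $t$, and let $P_1,\dots,P_u$ be the packets created by the end of round
$t$. They are subsets of $[t]$ and cover all but at most $r-1$ of its items.
Hence
\[
 \norm{\sum_{c\le t}\chi(c)x_c}\le\varepsilon\cdot16Qr+(r-1)=r,
\]
which is property~(i).

For property~(ii), let $W=\Top_i(t,L)$. If $W$ contains at least $s$ items of
one packet, it contains both colors. Otherwise, since at least $L-r\ge4rs$ of
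its items lie in $P_1,\dots,P_u$, it meets at least $4r$ of these packets. One
of these packets meets $W$ exactly when its $i$-leader lies in $W$. So $W$
contains the $i$-leaders of the $4r$ highest packets among $P_1,\dots,P_u$. The
colors of these leaders are the corresponding values of $\omega_i\sigma$, and
both occur by Lemma~\ref{lem:backward}(b).
\end{proof}

\subsection{Running Time}
\label{app:time}

\paragraph{Long sequences.}
Suppose $m\ge2^r$. A vector $e$ as in Lemma~\ref{lem:partial} can be found by
examining all $3^r\le m^2$ candidates. Each packet removes at least one item
from the pool, and each merge reduces the number of clusters. So the lemma is
applied at most $2m$ times. All cluster sums are signed sums of input vectors
multiplied by $\varepsilon^{-1}$, and the construction above takes polynomial
time.

\paragraph{Short sequences.}
Suppose $m<2^r$. We obtain (i) and (ii) by a different construction. Let
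$\mathcal W$ be the family of windows $\Top_i(t,L)$, so that
$|\mathcal W|\le pm$. For $z\in[-1,1]^m$, define
\[
 \Phi(z)=\sum_{W\in\mathcal W}\ \sum_{\omega\in\{\pm1\}}\ \prod_{c\in W}f(\omega z_c),
 \qquad\text{where } f(u)=\frac{11+2u-u^2}{11}.
\]
We have $f(0)=1$ and $f(1)=12/11$. On $[-1,1]$, we also have $f\ge8/11$,
$|f'|\le4/11$, and $f''=-2/11$, so that
\begin{equation}\label{eq:concave}
 (f'/f)^2\le-f''/f.
\end{equation}
Put $G=2d+4$ and $\eta=1/(10mG^3)$. Start at $z=0$. While at least $G$
coordinates satisfy $|z_c|<1$, let $U$ consist of the first $G$ of them, and
move these coordinates as follows.

\paragraph{A direction that does not increase the potential.}
Consider a term $\phi=\prod_{c\in W}f(\omega z_c)$ of $\Phi$. Its Hessian in the
coordinates $U$ is $\phi\,(aa^{\mathsf T}-\operatorname{diag}(b))$, where
\[
 a_c=\omega\frac{f'(\omega z_c)}{f(\omega z_c)},\qquad
 b_c=a_c^2-\frac{f''(\omega z_c)}{f(\omega z_c)}\qquad\text{for }c\in W\cap U,
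\]
and $a_c=b_c=0$ for $c\in U\setminus W$. By \eqref{eq:concave},
$a_c^2\le b_c/2$. Summing over the terms, the Hessian of $\Phi$ on $U$ is
$A-D$, where $A$ is positive semidefinite, $D$ is diagonal, and
$A_{cc}\le D_{cc}/2$.

If $D_{cc}=0$, then row and column $c$ of $A-D$ vanish. On the other
coordinates, $D^{-1/2}AD^{-1/2}$ has trace at most $G/2$, so at most $G/2$ of
its eigenvalues exceed $1$. Thus $A-D$ is negative semidefinite on a subspace
of dimension at least $G/2=d+2$. Imposing $d+1$ linear equations, we find a
vector $y$ supported on $U$ with
\[
 \norm{y}=1,\qquad\sum_{c\in U}y_cx_c=0,\qquad
 \langle\nabla\Phi(z),y\rangle=0,\qquad y^{\mathsf T}(A-D)y\le0.
\]
A rational such vector is obtained by applying symmetric Gaussian elimination
to the form $A-D$ on the solution space of the linear equations.

For $0\le\theta\le\eta$, passing from $z$ to $z+\theta y$ multiplies each term
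of $\Phi$ by at most $G$ factors $1+\mu_c\theta+\nu_c\theta^2$, where
$|\mu_c|\le1/2$ and $|\nu_c|\le1/8$. The coefficients of their product are
bounded in absolute value by those of $\exp(G\theta/2)$. Its terms of degree
at least three therefore sum to at most $(G\eta)^3$. By the choice of $y$, the
terms of degrees one and two make a nonpositive total contribution to $\Phi$.
Hence
\begin{equation}\label{eq:step}
 \Phi(z+\theta y)\le\bigl(1+(G\eta)^3\bigr)\Phi(z).
\end{equation}

\paragraph{The step.}
To keep the numbers short, we replace $y$ by a vector $y'$ supported on $U$
with $\sum_cy'_cx_c=0$ and $\norm{y'-y}\le\eta^2$. To obtain it, put the system
$\sum_{c\in U}y_cx_c=0$ in reduced echelon form and round the free variables
of $y$. The system depends only on the input vectors, so $y'$ has encoding
length polynomial in the input length, independently of $z$. Negate both $y$
and $y'$ if necessary so that $\langle y',z\rangle\ge0$. Move to
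$z+\theta y'$, where $\theta$ is the largest number in $(0,\eta]$ that keeps
this point in $[-1,1]^m$.

The quantity $\sum_cz_c^2$ never decreases. Each step either brings a new
coordinate to $\pm1$ or increases this quantity by at least $\eta^2/4$. So
there are at most $5m/\eta^2$ steps. Each step lengthens a common denominator
of the coordinates of $z$ by polynomially many bits, and thus the process
takes polynomial time.

The points $z+\theta y$ and $z+\theta y'$ differ by at most $\eta^3$ in each of
$G$ coordinates. On $[-1-\eta^3,1+\eta^3]$ we have $f>0$ and $|f'|\le f$.
Together with \eqref{eq:step}, this shows that each step multiplies $\Phi$ by
at most $\exp(2G^3\eta^3)$. At the end of the process,
\begin{equation}\label{eq:final-potential}
 \Phi(z)\le\exp(10mG^3\eta)\,\Phi(0)\le6pm<2^{2r}.
\end{equation}

\paragraph{The resulting coloring.}
Fewer than $G$ coordinates remain fractional. Round them arbitrarily to obtain
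$\chi$. Fix $t$, and consider the first moment at which fewer than $G$
coordinates in $[t]$ are fractional. Only coordinates in $[t]$ have moved
before then, so $\sum_{c\le t}z_cx_c=0$ at that moment. The final prefix sum
therefore has norm at most $2G\le r$, which is property~(i).

If $\chi$ were constant on some $W\in\mathcal W$, then before the rounding one
term of $\Phi$ would be at least
\[
 (12/11)^{L-G}(8/11)^G\ge2^{(L-G)/8-G}>2^{2r},
\]
where we used $G\le r$ and $L\ge2560r$. This contradicts
\eqref{eq:final-potential}. Property~(ii) follows, and the proof of
Theorem~\ref{thm:coloring} is complete.\qed

\end{document}
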